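# Fair-Lloyd Can Take Exponential Time on the Line with Two Groups

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Fair-Lloyd algorithm of Ghadiri, Samadi and Vempala is known to terminate because a data set has finitely many partitions. We show that this counting argument is close to optimal, already for two groups of equal size on the real line. There is a constant $C$ such that, for all $k\ge6$ and $n\ge Ck$, some instance with at most $n$ points requires $(n/(Ck))^{\lfloor (k-1)/5\rfloor}$ iterations, whereas there are at most $(en/k)^k$ partitions into $k$ intervals. The bound holds from a specified start, and also in expectation when the initial centers are uniformly random data points. It reaches $2^{\Omega(n)}$ for a suitable $k=\Theta(n)$. We also show that predicting the output is PSPACE-hard in the same setting. These are worst-case results for the algorithm run to convergence. The coordinates have polynomial length, but they span exponentially different scales.

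## 1 Introduction

Lloyd's heuristic for $k$-means alternates between assigning points to their nearest centers and moving each center to the mean of its cluster. The resulting clustering can serve one demographic group much better than another. Ghadiri, Samadi and Vempala [7] therefore proposed to minimize the largest average cost of a group. Their algorithm, *Fair-Lloyd*, keeps the assignment step and changes the center step. For two groups, each new center is a weighted mean of its cluster. The weights depend on one number $\gamma\in[0,1]$, which is found by line search.

This change adds little to the cost of an iteration, and the two algorithms converge at similar rates in the experiments of [7]. The convergence proof, however, only uses that the number of partitions is finite. In the plane no polynomial bound is possible, because Lloyd's heuristic itself can be exponentially slow there [15]. On the line, the lower bounds that Fair-Lloyd inherits from the literature are only linear [5, 9].

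> *Can the convergence guarantee of Fair-Lloyd be substantially improved for two groups in one dimension?*

### 1.1 Our results

The answer is no. For $k\ge6$ and $n\ge Ck$, we construct instances with at most $n$ points on which Fair-Lloyd takes at least
$$\Big(\frac{n}{Ck}\Big)^{\lfloor (k-1)/5\rfloor}$$
iterations (Theorem 1). The runs have no ties, and every cluster always contains both groups. Such a run has at most $\binom{n-1}{k-1}$ iterations. The worst case for these runs is thus $(n/k)^{\Theta(k)}$ whenever $k\ge6$ and $n\ge C^2k$.

The lower bound also holds in expectation under uniformly random initialization (Theorem 2). Exponential running time persists when the initial centers are a $(1+\xi)$-approximation, for any fixed $\xi>0$ (Proposition 2). Finally, it is PSPACE-hard to decide whether two given points end in the same cluster (Theorem 3).

The cause is the number $\gamma$. In Lloyd's heuristic on the line, a cluster interacts only with its neighbors. In Fair-Lloyd, every cluster can influence $\gamma$ and respond to it. Our instances consist of distant gadgets that never exchange points and communicate only through the line search.

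### 1.2 Fair-Lloyd: Objective and Conventions

The data are two finite multisets $A,B\subset\mathbb R$. Throughout, $|A|=|B|$, so we may use total costs in place of averages. For a partition $\mathcal U$ and centers $c$, let $F_A(c,\mathcal U)$ be the sum of squared distances from the points of $A$ to the centers of their clusters. Define $F_B$ likewise, and let
$$\Phi(c,\mathcal U)=\max\{F_A(c,\mathcal U),F_B(c,\mathcal U)\}.$$
An iteration assigns each point to its nearest center and then computes the *fair centers*, which minimize $\Phi(\cdot,\mathcal U)$ for the new partition. The algorithm stops when an assignment leaves the partition unchanged. We do not count this last assignment.

A run is *regular* if every point always has a unique nearest center and every cluster always meets both groups. Fair centers are then unique (Lemma 1), so a regular run does not depend on rules for ties or empty clusters. We assume exact fair centers, and treat finite line searches in Section 2.4.

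### 1.3 Related Work

**Lloyd's heuristic.** Taking $A=B$ turns Fair-Lloyd into Lloyd's heuristic, so lower bounds for the latter carry over. Dasgupta [5] and Har-Peled and Sadri [9] proved linear lower bounds on the line. Arthur and Vassilvitskii [2] proved $2^{\Omega(\sqrt n)}$ in high dimension, and Vattani [15] proved $2^{\Omega(n)}$ in the plane. From these two papers we borrow the idea of gadgets of increasing scale, in which larger gadgets reset smaller ones. Their gadgets interact through geometric proximity.

Manthey and van Rhijn [11] obtained an exponential bound on the line for the Hartigan–Wong method, a different heuristic that moves one point at a time. Roughgarden and Wang [13] proved that predicting Lloyd's heuristic is PSPACE-complete in unrestricted dimension. We know of no earlier superpolynomial lower bound or PSPACE-hardness result for Lloyd or Fair-Lloyd on the line. On the positive side, Lloyd's heuristic has polynomial smoothed complexity [3], in the sense of Spielman and Teng [14].

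**Social fairness.** The objective was introduced in [7] and independently by Abbasi, Bhaskara and Venkatasubramanian [1]. Later theory has mostly concerned approximation [6, 8, 10]. Reddy et al. [12] observed that a truncated line search can increase the objective. Our lower bounds do not rely on such errors.

## 2 A Slow Instance of Fair $k$-Means

We write $x\pm y$ for a number within $y$ of $x$. All constants hidden by $O(\cdot)$ are absolute.

### 2.1 Structure of the Gadgets

For $\gamma\in[0,1]$, give each point of $A$ weight $\gamma$ and each point of $B$ weight $1-\gamma$. Given a partition whose clusters meet both groups, let $c(\gamma)$ be the vector of weighted cluster means. The *imbalance* is
$$D(\gamma)=F_A(c(\gamma),\mathcal U)-F_B(c(\gamma),\mathcal U).$$
It is a sum of contributions of the individual clusters. The following lemma restates the line search of [7].

**Lemma 1.** *The contribution of each cluster to $D$ is continuous and nonincreasing. The fair centers are unique. They equal $c(\gamma)$ if $D(\gamma)=0$, or if $\gamma=0$ and $D(0)\le0$, or if $\gamma=1$ and $D(1)\ge0$.*

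*Proof.* Both $F_A$ and $F_B$ are strictly convex in the centers, so their maximum is too. The vector $c(\gamma)$ is continuous in $\gamma$ and minimizes $\gamma F_A+(1-\gamma)F_B$. This function is at most $\Phi$ everywhere, and in each of the three cases it equals $\Phi$ at $c(\gamma)$. Adding the optimality inequalities for $\gamma$ and $\gamma'$ gives $(\gamma-\gamma')(D(\gamma)-D(\gamma'))\le0$. The same argument applies to one cluster. ∎

We call such a $\gamma$ the *multiplier* of the partition. A *step with $\gamma$* replaces a partition by the nearest-center partition of $c(\gamma)$. Thus Fair-Lloyd repeatedly takes a step with the current multiplier.

All our gadgets have a common form. Fix $\eta=10^{-3}$ and a sufficiently large even integer $C_0$.

**Definition 1.** A *board* of size $L\in\mathbb N$ is the following point set, where $W=C_0L$.

* **Sites.** There are at most five sites, indexed by consecutive integers. Site $s$ has a direction $\sigma_s\in\{+1,-1\}$. It lies between clusters $s-1$ and $s$, and cluster $i$ has nominal center $o_i=4Wi$.
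* **Tokens.** There are at most $100L$ data points called tokens. A token $p$ at site $s$ has an *offset* $\theta_p\in[0,2L]$ and is located at $o_s-2W+\sigma_s\theta_p$. Its *home* is cluster $s$ if $\sigma_s=+1$, and cluster $s-1$ otherwise. It is *off* when at home, and *on* when in the other cluster next to its site.
* **Anchors.** Cluster $i$ has an *excess* $e_i\in\{0,1\}$ and an affine *bias* $b_i:[0,1]\to[-1,1]$. We add points called anchors so that, with all tokens off, the cluster has $W+e_i$ points of $A$ and $W$ points of $B$. The sum of $p-o_i$ is $b_i(1)$ over the former and $b_i(0)$ over the latter.

To place the anchors, choose integers $\Delta_i$ with $|\Delta_i|\le5$ and $\Delta_{s-1}+\Delta_s=-\sigma_s$ for every site. For each group, put $W/2$ anchors at the *seed* $o_i+\Delta_i$. At least $W/4$ anchors of that group remain, and we put them at the common location that gives the required sum. The tokens contribute $O(LW)$ to this sum, so all anchors are within $O(L)$ of $o_i$.

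A *configuration* is a partition in which every anchor is in its own cluster and every token is on or off. For a configuration with centers $c=c(\gamma)$, the *field* at site $s$ is the signed displacement of the cluster boundary,
$$g_s=\tfrac12\sigma_s\big((c_{s-1}-o_{s-1})+(c_s-o_s)\big).$$
With all tokens off, it equals the *home field*
$$h_s(\gamma)=\frac{\sigma_s}{2}\left(\frac{b_{s-1}(\gamma)}{W+e_{s-1}\gamma}+\frac{b_s(\gamma)}{W+e_s\gamma}\right).\tag{1}$$
Let $\chi_p=1$ for $p\in A$ and $\chi_p=-1$ for $p\in B$.

**Lemma 2.** *The following hold for every configuration and every $\gamma\in[0,1]$.*

*(a) We have $c_i=o_i+O(L)$ and $c_s-c_{s-1}=4W(1\pm\eta)$. A step with $\gamma$ produces a configuration. In it, a token $p$ at site $s$ is on if $g_s>\theta_p$ and off if $g_s<\theta_p$.*

*(b) Switching on a token of weight $w$ at site $s$ adds $(2\pm\eta)w$ to $g_s$. It adds $\sigma_s\sigma_{s'}(1\pm\eta)w$ to the field at each adjacent site $s'$, and changes no other field.*

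*(c) For a constant $D^\circ$ depending only on the board, its imbalance is*
$$D^\circ+\sum_i\Big[e_i(c_i-o_i)^2-2\big(b_i(1)-b_i(0)\big)(c_i-o_i)\Big]+\sum_s2(c_s-c_{s-1})\sum_{p\text{ on at }s}\chi_p(\theta_p-g_s).$$

*Proof.* Cluster $i$ has weight $W+O(L)$, and its weighted sum of $p-o_i$ is $O(LW)$. Hence $c_i=o_i+O(L)$. For large $C_0$, each anchor is therefore nearest to its own center, and each token is nearest to a center next to its site. With the centers fixed, switching on a token changes its cost by
$$2(c_s-c_{s-1})(\theta_p-g_s).\tag{2}$$
This proves (a).

Adding a point $p$ of weight $w$ to a cluster with mean $c$ moves the mean by $w(p-c)/\omega$, where $\omega$ is the new total weight. Removing it moves the mean by $w(c-p)/\omega$. Here $|p-c|=2W+O(L)$ and $\omega=W+O(L)$. So switching on the token moves both adjacent centers by $(2\pm\eta)w$ in direction $\sigma_s$, which gives (b).

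For (c), first charge every point to its home cluster $i$ and expand $(p-c_i)^2$ around $o_i$. This gives $D^\circ$ and the first sum. Then correct for the tokens that are on, using (2). ∎

Centers placed at the seeds make every field $-1/2$. They therefore produce the configuration with all tokens off.

We also need one exact formula. Suppose $\sigma_0=+1$, $e_{-1}=e_0=0$ and $b_{-1}=0$. Suppose the tokens that are on consist of $a$ tokens of each group at site $0$, with offsets summing to $\Theta+\delta$ in $A$ and to $\Theta$ in $B$. Then
$$c_{-1}-o_{-1}=\frac{2Wa+\Theta+\gamma\delta}{W+a},\qquad c_0-o_0=\frac{2Wa-\Theta-\gamma\delta+b_0(\gamma)}{W-a}.\tag{3}$$
In particular, if $\delta=0$ then
$$g_0=\frac{a(2W^2-\Theta)}{W^2-a^2}+\frac{b_0(\gamma)}{2(W-a)}.\tag{4}$$

### 2.2 Motors and Bits

We use two kinds of boards, called *cells*. A *bit* stores a Boolean value. A *motor* stores an integer. When the multiplier crosses a threshold, the motor takes control of it for three iterations and then comes to rest one position further.

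A cell has an *output* $\lambda\in[-1,1]$ and an integer scale $R\ge1$. Its *strength* is $S=8WR^2$, and we set $\varepsilon=S^{-2}$. Since $S\ge8C_0$, terms of order $1/S$ can be assumed smaller than $\eta$. We describe the cell in the coordinates of Definition 1 and then dilate it by $R$. Dilation does not affect steps, and it multiplies the imbalance by $R^2$.

Each cell has a *core* at site $0$, with direction $+1$. It also has a *clearing port*, consisting of two sites of direction $-1$:

* the *relay*, at site $1$, has $20L$ tokens of $A$ with offset $2L$;
* the *trigger*, at site $2$, has $20L$ tokens of $A$ with offset $0$.

Excesses and biases are zero unless stated otherwise. All biases will be at most $2\varepsilon$ in absolute value.

**Motors.** A motor has a length $r\ge1$ and thresholds $\frac12\le\alpha<\beta<1$. Its size is $L=50r$. It has one more site, the *counterweight*, at site $3$. This site has direction $+1$ and seven tokens of $A$ with offset $0$. Thus a motor has five clusters. Set
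$$b_0=\varepsilon(\gamma-\alpha),\qquad b_2=-\varepsilon(\gamma-\beta),\qquad b_3=\varepsilon(2\gamma-\alpha-\beta).$$
By (1), $h_2$ has the sign of $\gamma-\beta$, and $h_3$ has the sign of $\gamma-\alpha$.

The core consists of blocks $j=0,\dots,r-1$. Block $j$ consists of four bundles of tokens.

| bundle | 1 | 2 | 3 | 4 |
|---|---|---|---|---|
| offset | $t_j$ | $t_j+10$ | $t_j+30$ | $t_j+45$ |
| tokens of $A$ | 10 | 10 | 13 | 10 |
| tokens of $B$ | 11 | 10 | 10 | 12 |

Each group has 43 tokens in the block, and their offsets sum to $43t_j+940$. Starting from $\Theta_0=0$, define
$$t_j=\frac{43j\,(2W^2-\Theta_j)}{W^2-(43j)^2},\qquad \Theta_{j+1}=\Theta_j+43t_j+940.\tag{5}$$
By induction, $0\le\Theta_j\le2L^2$ and $0\le t_j\le87j$ for $j\le r$. So all offsets lie in $[0,2L-1]$.

The motor *rests at position* $j\in\{0,\dots,r\}$ if the first $j$ blocks are on and all other tokens are off. It is *full* if $j=r$. By (4), at position $j$,
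$$g_0=t_j+\frac{\varepsilon(\gamma-\alpha)}{2(W-43j)}.\tag{6}$$
Applying Lemma 2(b) to the same board without biases gives $t_{j+1}-t_j=86\pm0.05$.

**Bits.** A bit has size $L=1$. Its core is one token of each group, with offset $1$. It also has a *setting port*, with a relay at site $-1$ and a trigger at site $-2$. These have the same tokens as the clearing port, but direction $+1$. The bit *rests at value* $0$ if all tokens are off. It rests at value $1$, and is *full*, if exactly the two core tokens are on.

Each port has a *window* $(u,v)$ with $\frac12\le u\le v\le1$. The two windows are disjoint, and an empty window is written as $(1,1)$. For the clearing port, set
$$e_2=1,\qquad b_1=-\frac{\varepsilon}{W}(W+u+v-\gamma),\qquad b_2=\frac{\varepsilon}{W^2}(W+u)(W+v).$$
Then (1) gives
$$h_2(\gamma)=\frac{\varepsilon(\gamma-u)(v-\gamma)}{2W^2(W+\gamma)},\tag{7}$$
which is positive on $(u,v)$ and negative outside $[u,v]$. For the setting port, put $e_{-3}=1$. Define $b_{-2}$ and $b_{-3}$ by the negatives of the formulas for $b_1$ and $b_2$, using the setting window. Then $h_{-2}$ also has the form (7).

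**Outputs.** We make one last adjustment to each cell. Let $G$ be the value of $c_0-c_{-1}$ in the full state when the biases are omitted. By (3), $G$ does not depend on $\gamma$. Add
$$\delta=\frac{2\lambda}{R^2G}=O(1/S)$$
to the offset of one core token of $A$. In a motor, take this token from the last bundle of the last block. Anchors are placed after this adjustment. Equation (6) remains exact for $j<r$, and holds up to $O(|\delta|)$ for $j=r$.

The *net imbalance* of a cell is $E=R^2(D-D^\circ)$, where $D$ is its imbalance before dilation. The next lemma shows that a resting cell has a bounded net imbalance, however strong it is.

**Lemma 3.** *For every $\gamma$, a resting cell has $E=4\lambda+O(1/S)$ if it is full, and $E=O(1/S)$ otherwise. In every configuration, $E=O(SL^2)$.*

*Proof.* We use Lemma 2(c). At rest, clusters with $e_i=1$ have $c_i-o_i=O(\varepsilon)$. The first sum therefore contributes $O(R^2\varepsilon L)=O(1/S)$ to $E$. If the cell is not full, the tokens that are on have equal counts and equal offset sums in the two groups, so the second sum vanishes. If it is full, then by (3) the second sum contributes
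$$2R^2\big(G+O(|\delta|+\varepsilon)\big)\delta=4\lambda+O(1/S).$$
For the last claim, there are $O(L)$ tokens, and all offsets, fields and displacements are $O(L)$. ∎

A *round* is a sequence of four steps, numbered $0$ to $3$, with parameters
$$\gamma_0\in[0,1],\qquad\gamma_1,\gamma_2\in[0.2,\,0.45],\qquad\gamma_3=0.$$

**Lemma 4.** *Consider a resting cell. The following hold, and no ties occur in the steps described.*

*(a) A motor is unchanged by a step with $\gamma<\alpha$. A bit is unchanged by a step if $\gamma\notin[u,v]$ for both of its windows.*

*(b) If $\alpha<\gamma_0<\beta$, a round takes a motor from position $j<r$ to position $j+1$. For all $\gamma\in[0,1]$, the three intermediate configurations satisfy, respectively,*
$$E/S=22-100\gamma\pm\tfrac12,\qquad E/S=42-100\gamma\pm\tfrac12,\qquad E/S=-34-106\gamma\pm\tfrac12.$$

*(c) If $\gamma_0>\beta$, a round takes a motor to position $0$. If $\gamma_0$ lies in the clearing or setting window of a bit, a round takes the bit to value $0$ or $1$, respectively.*

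*Proof.* We use Lemma 2 throughout. Home fields are $O(\varepsilon)$, and the core has total weight at most $L$.

First consider a port whose tokens are all off. The field at its relay is at most $(1+\eta)L+O(\varepsilon)<2L$, so the relay is still off after the step. The field at its trigger is at most the home field, since a counterweight can only lower it. Hence *a port stays off as long as the home field of its trigger is negative*.

(a) The ports stay off. In a motor, the counterweight stays off because $h_3<0$. By (6), the core field exceeds the offsets in the first $j$ blocks, and it is below $t_j$ if $j<r$. In a bit, the core field is $0$ or $2\pm\eta$ according to the value, while the offsets are $1$ and $1+\delta$.

(b) All four parameters are below $\beta$, so the port stays off. By (6) and the sign of $h_3$, step 0 switches on exactly the counterweight and bundle 1 of block $j$. With the counterweight on, we have $g_3=14\gamma\pm0.01$ and the following values.

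| bundles of block $j$ that are on | their weight | $g_0-t_j$, up to $0.04$ | $\sum_{p\text{ on at }0}\chi_p(\theta_p-g_0)$, up to $0.08$ |
|---|---|---|---|
| 1 | $11-\gamma$ | $22-2\gamma$ | $22-2\gamma$ |
| 1, 2 | $21-\gamma$ | $42-2\gamma$ | $42-2\gamma$ |
| 1, 2, 3 | $31+2\gamma$ | $62+4\gamma$ | $-34-8\gamma$ |

Completed blocks contribute zero to the last column. That column is $g_0-t_j$ in the first two rows, and $90-2(g_0-t_j)$ in the third.

In the three rows, $g_0-t_j$ lies in $(10,30)$, $(30,44)$ and $(46,85)$, respectively. So steps 1, 2 and 3 each switch on exactly one more bundle. The counterweight stays on in steps 1 and 2. In step 3 its tokens have weight zero, so its field is exactly $h_3(0)<0$ and it switches off. The motor now rests at position $j+1$.

To compute $E$, note that $2R^2(c_s-c_{s-1})=S(1\pm\eta)$, and that the counterweight has $\sum_p\chi_p(\theta_p-g_3)=-98\gamma\pm0.07$. Adding this to the last column gives the three formulas. The total error is at most $0.15+141\eta+O(\varepsilon)<\frac12$.

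(c) Exactly one trigger has a positive home field at $\gamma_0$, and step 0 switches it on. Its relay remains off in this step. In a bit, the other port stays off for the whole round.

In steps 1 and 2 the trigger has weight $20L\gamma\ge4L$. Its own field is at least $(2-\eta)20L\gamma-(1+\eta)7\gamma-O(\varepsilon)>0$, so it stays on. The field at its relay is at least
$$4(1-\eta)L-(1+\eta)L-O(\varepsilon)>2L.$$
So the relay is on after step 1 and after step 2.

The relay does not yet affect the core in steps 0 and 1. In these steps, the core of a bit or a full motor is unchanged, and the core of any other motor behaves as in (b). A counterweight switches on in step 0. Its field in steps 1 and 2 is at most $(2+\eta)7\gamma-(1-\eta)20L\gamma+O(\varepsilon)<0$. Thus none of these decisions is a tie.

In step 2 the relay has weight at least $4L$. If it belongs to a clearing port, then
$$g_0\le(2+\eta)L-4(1-\eta)L+O(\varepsilon)<0,$$
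and the whole core switches off. If it belongs to a setting port, then $g_0\ge4(1-\eta)L-O(\varepsilon)>2L$, and the whole core switches on.

Every token outside the core belongs to $A$, so it has weight zero in step 3. The centers in this step are therefore exactly those of the resting configuration with the same core. By (a), the step produces that configuration. ∎

### 2.3 Coupling the Cells via Line Search

We now make Fair-Lloyd generate the rounds by itself. Let $\alpha_i=1-2^{-i}$.

**Definition 2.** A *machine* consists of $N\ge1$ motors of length $r$, a set of $M\ge0$ bits, a base value $\gamma_*\in[0,1]$, and a margin $\mu\in(0,\frac18]$. Motor $i$ has thresholds $\alpha_i$ and $\alpha_{i+1}$. All parameters are rational.

A *state* specifies the motor positions $j_1,\dots,j_N$ and the values of the bits. Its *signal* $\ell$ is $\gamma_*$ plus the sum of the outputs of the full cells. The state is *admissible* if $\ell\in[\mu,1-\mu]$ and $\ell$ is at distance at least $\mu$ from $\alpha_1,\dots,\alpha_{N+1}$ and from all window endpoints.

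An admissible state is *halting* if $\ell<\frac12$. It is *active* if $\ell\in(\alpha_i,\alpha_{i+1})$ for some $i\le N$ with $j_i<r$. The *successor* of an active state is obtained as follows:

* increase $j_i$ by one, and set $j_1,\dots,j_{i-1}$ to zero;
* set or clear each bit whose corresponding window contains $\ell$.

**Proposition 1.** *Suppose that a machine goes from a given state through $T$ active states to a halting state. In time polynomial in $r$ and the description length of the machine, one can construct rational $A,B\subset\mathbb R$ with $|A|=|B|$, and initial centers, with the following property. The run of Fair-Lloyd is regular, has $4T+1$ iterations, and ends with all cells resting in the halting state.*

*Proof.* Let $C_1$ be a large constant. Choose the scales to be the least powers of two such that the bits have a common strength $S_0\ge C_1(N+M)/\mu$, and motor $i$ has strength
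$$S_i\ge C_1(N+M)r^2S_{i-1}.$$
If there are no bits, put $S_0=C_1N/\mu$.

Add one cluster, the *spring*, with points $x,-x$ in $A$ and $1+y,1-y$ in $B$. Its center is $1-\gamma$, and its imbalance is $2(x^2-y^2)+2-4\gamma$. Every rational $z$ equals $x^2-y^2$ for $x=(z+1)/2$ and $y=(z-1)/2$. We can therefore cancel the constants $R^2D^\circ$ of all cells and obtain the total imbalance
$$D(\gamma)=4(\gamma_*-\gamma)+\sum_{\text{cells}}E(\gamma).\tag{8}$$
By Lemma 1, the spring makes $D$ strictly decreasing, so multipliers are unique.

Each bit has two more points in $A$ than in $B$. If $M>0$, add a cluster of coincident points, one in $A$ and $2M+1$ in $B$. It has no imbalance, and it gives $|A|=|B|$.

Translate all these components so that the gaps between them exceed their diameters. Every center lies in the convex hull of its component, so no point ever leaves its component. As initial centers, take $c(0)$ for the given state. By Lemma 4(a), the first assignment produces this state.

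Now suppose that all cells rest in an admissible state. By Lemma 3 and (8), $D(\gamma)=4(\ell-\gamma)\pm\mu$. The multiplier is thus $\gamma_0=\ell\pm\mu/4$, and it lies on the same side of every threshold and window endpoint as $\ell$. If the state is halting, Lemma 4(a) shows that the algorithm stops.

Suppose the state is active, with $\ell\in(\alpha_i,\alpha_{i+1})$. The first step takes motor $i$ to the first intermediate configuration of Lemma 4(b). It leaves the motors above $i$ at rest. As long as these motors rest, each contributes $O(1)$ to (8). Each bit and each motor below $i$ contributes $O(r^2S_{i-1})$, whatever its configuration. For large $C_1$, the total imbalance is therefore within $S_i/2$ of the net imbalance of motor $i$.

Lemmas 1 and 4(b) now give, one step after another,
$$\gamma_1\in[0.21,0.23],\qquad\gamma_2\in[0.41,0.43],\qquad\gamma_3=0.$$
Each value is below $\frac12$, so the higher motors remain at rest and the estimate applies at the next step. The four steps thus form a round. By Lemma 4, they lead to the successor state without ties. Motor $i$ changes in every step, and the anchors keep both groups in every cluster of every cell.

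Finally, the scales have polynomial length. The recursion (5) multiplies the common denominator by at most $W^2$ at each stage, so the $t_j$ have $O(r\log W)$ bits. All other coordinates are obtained from these numbers and the machine parameters by the explicit formulas above. ∎

### 2.4 Fair-Lloyd Can Be Slow

**Convergence.** A machine without bits can count in base $r+1$.

**Theorem 1.** *There is a constant $C$ with the following property. For all $k\ge6$ and $n\ge Ck$, there are $A,B\subset\mathbb R$ with $|A|=|B|\le n/2$, and $k$ initial centers, for which the run of Fair-Lloyd is regular and has at least*
$$\big(n/(Ck)\big)^{\lfloor(k-1)/5\rfloor}$$
*iterations. The coordinates are rationals of length polynomial in $n$. Conversely, a regular run on $n$ points of the line has at most $\binom{n-1}{k-1}\le(en/k)^k$ iterations.*

*Proof.* Take
$$N=\lfloor(k-1)/5\rfloor,\qquad r=\lfloor n/(100C_0k)\rfloor,\qquad\mu=2^{-N-2},\qquad\gamma_*=\tfrac12+\mu.$$
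Motor $i<N$ has output $2^{-i-1}$, and motor $N$ has output $-\frac14$. All motors start at position $0$.

Suppose motor $N$ is not full, and let $i$ be the first motor that is not full. The motors below $i$ contribute $\frac12-2^{-i}$ to the signal. Those above $i$ contribute between $0$ and $2^{-i-1}-2\mu$. Hence
$$\alpha_i+\mu\le\ell\le\alpha_{i+1}-\mu.$$
The state is active, and its successor adds one to the number with digits $j_N\cdots j_1$ in base $r+1$. After $r(r+1)^{N-1}$ rounds, motor $N$ is full and the others are at position $0$. The signal is then $\frac14+\mu$, so the state is halting. By Proposition 1, the number of iterations exceeds
$$4r(r+1)^{N-1}\ge(r+1)^N\ge\big(n/(100C_0k)\big)^N.$$

The motors and the spring use $5N+1$ clusters. Let $W=50C_0r$. To reach $k$ clusters, add distant clusters of coincident points, $W/2$ from each group. For use in Theorem 2, also shrink the spring by the factor $q=\lfloor\sqrt{W/2}\rfloor$ and take $q^2$ copies of each of its points. Neither change affects the imbalance. In the initial partition, every cluster now has between $W$ and $2W$ points. The total is at most $2Wk\le n$.

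For the upper bound, let $V(\mathcal U)=\min_c\Phi(c,\mathcal U)$. Suppose $\mathcal U$ has fair centers $c$ and is followed by $\mathcal U'$. Then $V(\mathcal U')\le\Phi(c,\mathcal U')\le V(\mathcal U)$. If equality holds throughout, then $c$ is also the unique vector of fair centers for $\mathcal U'$, and the algorithm stops. So no partition is revisited. Each partition divides the sorted data into $k$ nonempty intervals. ∎

**Initialization.** Two ways to initialize are discussed in [7]: choosing centers at random, and using an approximation algorithm. We first consider uniformly random data points.

**Theorem 2.** *After increasing $C$, the lower bound of Theorem 1 also holds for the expected number of iterations when the initial centers are $k$ data points sampled uniformly without replacement. This is true however runs that are not regular are handled.*

*Proof.* Use the same instance. Call a sample good if it contains a seed anchor from each motor cluster and one point from each remaining cluster. A good sample produces the partition with all tokens off, and hence the run of Theorem 1. There are at least $W^k$ good samples, out of at most $\binom{2Wk}{k}\le(2eW)^k$. Since $k\le10N$, the expected number of iterations is at least
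$$(2e)^{-10N}\big(n/(100C_0k)\big)^N.\qquad∎$$

An approximation guarantee for the initial centers does not by itself prevent long runs either.

**Proposition 2.** *Let $0<\xi\le1$. To any instance with a regular run from $k$ given centers, one can add $O(k/\xi)$ points and centers so that the initial centers are a $(1+\xi)$-approximation and the run on the original points is unchanged.*

*Proof.* Choose $H>0$ so that the initial cost is at most $2H^2$, and let $K=\lceil(k+1)(1+1/\xi)\rceil$. Add $K$ distant components. Each has two locations at distance $2H$, one point of each group at each location, and an initial center at the midpoint. These clusters have zero imbalance and never change. The new initial cost is at most $2(K+1)H^2$.

Place the new components in disjoint neighborhoods, so large that serving one of their points from outside its neighborhood costs more than $2(K+1)H^2$. An optimal solution has a center in each neighborhood, so at least $K-k$ neighborhoods contain exactly one. Each of these costs each group at least $2H^2$. The approximation ratio is at most $(K+1)/(K-k)\le1+\xi$. ∎

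**Stability.** The runs of Proposition 1 do not need an exact line search. Bisection with $\tau$ steps finds the multiplier up to $2^{-\tau}$. Step 0 of a round, and the final step, tolerate an error of $\mu/2$. Steps 1 and 2 tolerate an error of $0.01$.

In step 3, each difference $g_s(\gamma)-\theta_p$ is a quotient of polynomials of degree at most two, with coefficients of polynomial length and a positive denominator. It is nonzero at $\gamma=0$, so it keeps its sign on an interval $[0,2^{-\mathrm{poly}}]$. Hence every $\tau$ above a suitable polynomial in the input length gives the same sequence of partitions.

## 3 Generalization to Polynomial-Space Computations

With bits, a machine can run a program. The difficulty is that it sees its memory only through the signal, which is a single linear function of the bits. We let this function compare two registers, and read individual bits by binary search.

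**Theorem 3.** *Given rational $A,B\subset\mathbb R$ with $|A|=|B|$, rational initial centers, and two data points, it is PSPACE-hard to decide whether Fair-Lloyd ends with the two points in the same cluster. Hardness holds for regular runs, and for regular runs the problem can be solved in polynomial space.*

*Proof.* In a regular run, the multiplier can be taken to be $0$, $1$, or a root of a nonzero rational polynomial of degree $O(k)$ with coefficients of polynomial length. Isolating this root and determining signs of polynomials at it take polynomial time [4]. So we can simulate the run while storing only the current partition.

For hardness, fix a deterministic polynomial-space Turing machine that decides a PSPACE-complete language, and fix an input. Choose a polynomially bounded $N\ge2$ such that the computation takes fewer than $2^{N-1}$ steps.

*The program.* An $m$-bit register $X$ holds the configuration of the Turing machine and a binary counter. The counter starts at zero, and its digits are indexed $2,\dots,N$ from the least significant. Consider an acyclic program whose instructions write a constant to a bit, branch on a bit, or do nothing. Such a program of polynomial size can do the following.

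* If the configuration is final, go to the instruction $\mathsf{accept}$ or $\mathsf{reject}$.
* Otherwise, perform one step of the Turing machine and increment the counter. Then go to the instruction $\mathsf{reset}_i$, where $i$ is the counter digit that changed from $0$ to $1$.

The instruction $\mathsf{reset}_i$ returns to the start of the program. We may assume that $\mathsf{accept}$ has exactly one incoming edge in the control graph.

Introduce a second $m$-bit register $Y$, and view both registers as integers. Replace each branch on a bit $X_j$ by the following code. First clear all bits of $Y$. Then, for $i=m-1,\dots,j$, write $Y_i=1$, test whether $X\ge Y$, and write $Y_i=0$ if the test fails. By induction, test $i$ succeeds exactly when $X_i=1$. We branch according to the last test.

Now the only branching instruction is the test $X\ge Y$. Call the writes, tests and no-ops *ordinary*, and let $r$ be their number. Each pass through the program executes at most $r$ of them.

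*Addresses.* Give each instruction $v$ an interval $I_v=(a_v-w,a_v+w)$. The intervals are disjoint and are placed as follows:

* ordinary instructions lie in $(\alpha_1,\alpha_2)$, with all instructions that write the same value to the same bit placed consecutively;
* $\mathsf{reset}_i$ lies in $(\alpha_i,\alpha_{i+1})$;
* $\mathsf{accept}$ and $\mathsf{reject}$ lie in $(0,\frac12)$.

The numbers $a_v$ and $w$ can be rationals of polynomial length.

*The machine.* Take $N$ motors of length $r$ with output $0$, and put $\gamma_*=\mu=2^{-m-2}w$.

For $0\le j<m$, take a bit for $X_j$ with output $2^{j+1}\mu$ and a bit for $Y_j$ with output $-2^{j+1}\mu$. The setting window of such a bit is the convex hull of the intervals of the instructions that write $1$ to it. The clearing window is defined likewise for $0$. By the ordering of the addresses, a window meets the interval of no other instruction.

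Take also one bit for each edge $u\to v$ of the control graph, with output $a_v$. Its clearing window is $I_v$, or is empty if $v$ is $\mathsf{accept}$ or $\mathsf{reject}$. Its setting window is $I_u$ if $u$ is not a test. If $u$ is a test, the setting window is $(a_u,a_u+w)$ for the outcome $X\ge Y$, and $(a_u-w,a_u)$ for the other outcome. The graph has no self-loops, so the two windows are disjoint.

Add one more edge into the first instruction, with an empty setting window. Initially, this is the only edge bit with value $1$. The registers hold their initial contents, and all motors are at position $0$.

*Correctness.* Suppose exactly one edge bit has value $1$, and its edge enters $v$. The signal is
$$\ell=a_v+2\mu\left(X-Y+\tfrac12\right).$$
Thus $\mu\le|\ell-a_v|\le w/2$, and $\ell>a_v$ exactly when $X\ge Y$. The only threshold or window endpoint that can lie in $I_v$ is $a_v$, so the state is admissible. It is halting if $v$ is $\mathsf{accept}$ or $\mathsf{reject}$. If it is active, its successor performs the write of $v$, if any, clears the current edge bit, and sets the bit of the correct outgoing edge. No other bit changes.

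It remains to check that the required motor is never full. We claim that at the start of each pass, $j_1=0$ and $j_2,\dots,j_N$ are the digits of the counter. This holds initially. Each ordinary instruction advances only motor $1$, and a pass has at most $r$ of them, so $j_1<r$ before each. At $\mathsf{reset}_i$ we have $j_i=0<r$. That round sets $j_i=1$ and returns all lower motors to $0$, which restores the claim.

The machine therefore executes the program and halts. By Proposition 1, Fair-Lloyd reproduces this execution in a regular run, on an instance constructed in polynomial time. In the bit for the edge into $\mathsf{accept}$, take a core token and an anchor of cluster $-1$. These two points end in the same cluster exactly when the Turing machine accepts. ∎

## 4 Discussion

For two groups on the line, counting partitions gives the worst-case length of a regular run up to a constant factor in the exponent, once $k\ge6$ and $n\ge C^2k$. Moreover, unless $\mathrm P=\mathrm{PSPACE}$, no polynomial-time method can always return the clustering that Fair-Lloyd would reach from a given start. Exponential running time and hardness extend to any larger fixed number of groups, since adding copies of $B$ as new groups does not change the objective.

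The results do not contradict the experiments in [7]. Our instances use widely separated scales and finely tuned coordinates, and an implementation that stops at a small relative improvement need not follow the whole run. Theorem 2 bounds an expectation, and only guarantees the long run with probability $(2e)^{-k}$. Theorem 3 concerns the fixed point that the algorithm reaches, and leaves open the complexity of finding an arbitrary one. For fixed $k\ge6$, the worst-case exponent of $n$ lies between $\lfloor(k-1)/5\rfloor$ and $k-1$, and we do not know its exact value.

## References

[1] M. Abbasi, A. Bhaskara, S. Venkatasubramanian. Fair clustering via equitable group representations. FAccT 2021.

[2] D. Arthur, S. Vassilvitskii. How slow is the $k$-means method? SoCG 2006.

[3] D. Arthur, B. Manthey, H. Röglin. $k$-means has polynomial smoothed complexity. FOCS 2009.

[4] S. Basu, R. Pollack, M.-F. Roy. *Algorithms in Real Algebraic Geometry*, 2nd ed., Chapter 10. Springer, 2006.

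[5] S. Dasgupta. How fast is $k$-means? COLT 2003.

[6] M. Ghadiri, M. Singh, S. Vempala. Constant-factor approximation algorithms for socially fair $k$-clustering. Preprint, 2022.

[7] M. Ghadiri, S. Samadi, S. Vempala. Socially fair $k$-means clustering. FAccT 2021. arXiv:2006.10085.

[8] D. Goyal, R. Jaiswal. Tight FPT approximation for socially fair clustering. arXiv:2106.06755.

[9] S. Har-Peled, B. Sadri. How fast is the $k$-means method? *Algorithmica* 41, 2005.

[10] Y. Makarychev, A. Vakilian. Approximation algorithms for socially fair clustering. COLT 2021.

[11] B. Manthey, J. van Rhijn. Worst-case and smoothed analysis of the Hartigan–Wong method for $k$-means clustering. STACS 2024. arXiv:2309.10368.

[12] A. Reddy, Deeraj S K, M. W. Raza, S. Prakash. Machine unlearning for federated socially fair $k$-means clustering. arXiv:2610.13717.

[13] T. Roughgarden, J. R. Wang. The complexity of the $k$-means method. ESA 2016.

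[14] D. A. Spielman, S.-H. Teng. Smoothed analysis of algorithms: Why the simplex algorithm usually takes polynomial time. *Journal of the ACM* 51, 2004.

[15] A. Vattani. $k$-means requires exponentially many iterations even in the plane. *Discrete & Computational Geometry* 45, 2011.
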